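# Exact constants for random normalizing factors in the white Gaussian noise additive model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d\ge2$ variables is observed in white noise of level $\varepsilon$. Additivity is tested at level $\alpha$, and a better accuracy is announced when the test accepts. For Sobolev ellipsoids and $L_2$ loss, the best such accuracy was known up to a constant factor. We determine it up to $1+o(1)$ when $\alpha$ stays away from one and $\ln(1/\alpha)=\varepsilon^{-o(1)}$. The answer is explicit, and for $d=2$ it has a phase transition in $\alpha$.

We then solve the same problem for periodic coordinatewise Hölder balls of any order $\beta$ and $L_p$ loss, with $1\le p<\infty$ and $p\neq2+d/(2\beta)$. If $d=2$ and $p<2+1/\beta$, we also assume $\alpha\to0$. The exact constant is now the best constant in an inequality for random perturbations of additive functions. It can differ from the constant for the hypothesis $f=0$: for $\beta\le1$, their ratio tends to $2^{d/(2\beta+d)}$ as $p\to\infty$.

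## 1. Introduction

**1.1. Minimax approach.** We observe
$$dX(t)=f(t)\,dt+\varepsilon\,dB(t),\qquad t\in[0,1]^d,\quad d\ge2,$$
where $B$ is a Brownian sheet and $\varepsilon\to0$. The minimax risk on a class $\Sigma$ is
$$\varphi_\varepsilon^2=\varphi_\varepsilon^2(\Sigma)=\inf_{\hat f}\sup_{f\in\Sigma}E_f\|\hat f-f\|_p^2 .$$
For the classes of smoothness $\beta$ studied here, $\varphi_\varepsilon\asymp\varepsilon^{2\beta/(2\beta+d)}$. On the subset $\Sigma_0$ of additive functions $f_1(t_1)+\dots+f_d(t_d)$, the rate is the univariate one, $\varepsilon^{2\beta/(2\beta+1)}$ [10, 21]. For ellipsoids and $p=2$, Pinsker [18] found the exact constant.

**1.2. Adaptive approach.** An adaptive estimator attains both rates, but does not tell its user which one applies. Lepski [15] therefore normalized the loss by an observable quantity, a *random normalizing factor* (RNF). Hoffmann and Lepski [9] developed this idea for the selection of variables.

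The additivity hypothesis was treated in [1]. For a Sobolev ellipsoid, $p=2$ and a level $\alpha_\varepsilon$ bounded below by a power of $\varepsilon$, Theorem 3.1 of [1] shows that the best accuracy that can be announced after acceptance has order
$$\big(\varepsilon^2\sqrt{\ln(1/\alpha_\varepsilon)}\big)^{2\beta/(4\beta+d)} .\tag{1.1}$$
The related theory of adaptive confidence balls [3, 4, 5, 19] also identifies optimal radii up to constant factors, as does the recent study [14] of tests with prescribed small errors.

Exact constants are available for several testing problems. These include ellipsoids (Ermakov [8], see also [13]), $\ell_q$-bodies in sequence space (Ingster and Suslina [11]), hypotheses defined by diagonal quadratic forms [6], and Hölder alternatives in the supremum norm [17]. Rates for testing additivity are given in [2].

We find the exact optimal RNF, first in the setting of [1] and then for Hölder balls with $L_p$ loss, under the restrictions stated in the abstract. The hypothesis enters the constant in two ways that (1.1) does not show.

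* For $d=2$ and a fixed level, the error on the additive part has the same order as an undetected interaction. On the ellipsoid, the two compete for the available smoothness.
* On a Hölder ball, a rough additive function can hide a larger interaction than the zero function can. This happens even when the additive part is estimated at a polynomially faster rate. Lower bounds built around $f=0$, as in [1], then cannot be sharp.

For ellipsoids we combine the weights of Pinsker and Ermakov. For Hölder balls we borrow from [11] the idea of deriving a test from a convex problem over priors, and the distinction between dense and sparse alternatives. We also use unbiased polynomial estimators as in [16] and scaling arguments in the spirit of [7]. What we add is a convex problem posed locally around the estimated additive part. It yields both the test and the estimator, and its solution can be glued into a prior on the Hölder ball.

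Section 2 defines sharp optimality. Section 3 contains the procedures and the main results. Section 4 compares them with signal detection, and Section 5 gives the proofs.

## 2. Risk with random normalizing factor

An RNF is a random variable $\rho=b\,\mathbf 1_A+\varphi_\varepsilon\mathbf 1_{A^c}$, where $A$ is an observable event and $0<b<\varphi_\varepsilon$. We call $b$ its *improved value*. The associated risk is
$$R(\hat f,\rho)=\sup_{f\in\Sigma}E_f\big\{\rho^{-2}\|\hat f-f\|_p^2\big\}.$$

**Definition 2.1** ([15]). A family of RNFs belongs to $\Omega(\alpha)$ if
$$\limsup_{\varepsilon\to0}\ \alpha_\varepsilon^{-1}\sup_{f\in\Sigma_0}P_f(A^c)\le1 .$$

**Definition 2.2.** The value $b_\varepsilon$ is *sharp $\alpha$-optimal* if:

(i) some RNF in $\Omega(\alpha)$ with improved value $b_\varepsilon$ and some estimator satisfy $\limsup R(\hat f,\rho)\le1$;

(ii) every RNF in $\Omega(\alpha)$, with any improved value $b'_\varepsilon$, and every estimator satisfy $\liminf\,(b'_\varepsilon/b_\varepsilon)^2R(\hat f,\rho)\ge1$.

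**Remark 2.1.** This determines $b_\varepsilon$ up to $1+o(1)$. It implies $\alpha$-optimality in the sense of [1, 15], which asks only for bounded risk in (i) and for unbounded risk when $b'_\varepsilon/b_\varepsilon\to0$.

**Remark 2.2.** We allow auxiliary randomization, which can be removed. Our classes are compact in $L_2$. Hence the Fourier coefficients of $X$ beyond a high enough frequency are within total variation $\alpha_\varepsilon\varepsilon^3$ of pure noise, uniformly on $\Sigma$. Split them into two infinite sequences. Use one in place of those coefficients and the other for randomization. Our estimators are bounded and $b_\varepsilon\ge\varepsilon$, so the level changes by $o(\alpha_\varepsilon)$ and the risk by $o(1)$.

**Condition 1.** $\limsup\alpha_\varepsilon<1$, and $\ln(1/\alpha_\varepsilon)=O(\varepsilon^{-a})$ for every $a>0$.

This allows all the levels of [1] that stay away from one, including constant levels.

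## 3. Model, construction and main results

### 3.1. Model

Fix $\beta,L>0$. Let $\Pi$ be the orthogonal projection onto additive functions, and write $f^\perp=f-\Pi f$. We consider two settings. In both, $\Pi\Sigma=\Sigma_0$.

**(S) Sobolev ellipsoid, $p=2$.** Take an orthonormal basis of $L_2[0,1]$ whose element of index $0$ is the constant $1$. Let $\theta_k$ and $X_k$, $k\in\mathbb N^d$, be the coefficients of $f$ and of the data in the tensor product basis. As in [1], let
$$\Sigma=\Big\{f:\sum_k a_k\theta_k^2\le L^2\Big\},\qquad a_k=1+\sum_{i=1}^dk_i^{2\beta}.$$
Additive functions correspond to the set $I$ of indices with at most one nonzero entry.

**(H) Hölder ball, $1\le p<\infty$.** Let $l$ be the largest integer strictly below $\beta$. For a continuous function on $\mathbb R^d$ put
$$[f]=\max_{i\le d}\ \sup_{x,\ t\ne0}\frac{|\partial_i^lf(x+te_i)-\partial_i^lf(x)|}{|t|^{\beta-l}} .$$
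Here $\Sigma$ consists of the 1-periodic $f$ with $[f]\le L$ and $|\int_{[0,1]^d}f|\le L$.

Let $\Phi$ be the standard normal distribution function, and set
$$z=\Phi^{-1}(1-\alpha_\varepsilon),\qquad p^*=2+\frac d{2\beta},\qquad \gamma=\max(p,p^*),\qquad\kappa=\frac{2\beta+d/\gamma}{2\beta+d}.$$
We call $p<p^*$ the *dense zone* and $p>p^*$ the *sparse zone*. In the dense zone, $\kappa=2/\gamma=4\beta/(4\beta+d)$. All our optimal values have the form
$$b_\varepsilon(\mathsf C,K)=\mathsf C\,L^{1-\kappa}\varepsilon^\kappa\,\max_{t\ge0}\,(t+K)^{1/\gamma}\,\Phi(z-t)^{1/2}.\tag{3.1}$$

For (S), put
$$q=\frac d{2\beta},\qquad v_d=\frac{\Gamma(1+1/(2\beta))^d}{\Gamma(1+q)},\qquad c_S=2\sqrt{\frac{v_d}{(q+1)(q+2)}},$$
$$\mathsf C_S^2=\Big(1+\frac2q\Big)\Big(\frac{qc_S}2\Big)^\kappa,\qquad K_S=\frac{2\beta\,\mathbf 1_{\{d=2\}}}{\sqrt{v_2(\beta+1)(2\beta+1)}} .$$
Differentiation gives, for $u>0$,
$$\min_{W>0}\big\{L^2/W+c_S\varepsilon^2W^{q/2}u\big\}=\mathsf C_S^2L^{2-2\kappa}(\varepsilon^2u)^\kappa .\tag{3.2}$$
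The minimizer satisfies $\frac q2c_S\varepsilon^2W^{1+q/2}u=L^2$, and the minimum equals $(1+2/q)L^2/W$.

For (H) the constant is variational.

**Definition 3.1.** A *pattern* is a pair $(g,\mu)$. Here $g$ is a continuous 1-periodic additive function, and $\mu$ is a finite Borel measure on the continuous functions on $\mathbb R^d$ that vanish outside $[0,1]^d$. We require
$$\mathcal L:=\sup\Big\{\Big[g+\sum_{k\in\mathbb Z^d}u_k(\cdot-k)\Big]:\ u_k\in\operatorname{supp}\mu\cup\{0\}\Big\}<\infty .$$
In the dense zone, $\mu$ must also be a probability measure with mean zero, and
$$\mathcal N^p=\inf_{c\in L_p}\int\|u-c\|_p^p\,\mu(du),\qquad\mathcal U^2=\frac12\iint\langle u,v\rangle^2\mu(du)\mu(dv).$$
In the sparse zone,
$$\mathcal N^p=\int\|u\|_p^p\,\mu(du),\qquad\mathcal U^2=\iint\big(e^{\langle u,v\rangle}-1-\langle u,v\rangle\big)\mu(du)\mu(dv).$$
We denote by $\mathsf C_H=\mathsf C_H(\beta,d,p)$ the smallest constant such that every pattern satisfies
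$$\mathcal N\le\mathsf C_H\,\mathcal L^{1-\kappa}\,\mathcal U^{1/\gamma}.\tag{3.3}$$

Thus $\mathcal N$ measures the size of a random perturbation of $g$, $\mathcal L$ the roughness of the result, and $\mathcal U$ how easily it is detected. Every $u\in\operatorname{supp}\mu$ has $[u]\le2\mathcal L$, so the support is uniformly bounded.

### 3.2. Construction

Part (i) of Definition 2.2 holds if the smallest risk attainable at level $\alpha_\varepsilon$ has upper limit at most one. This property and part (ii) can be checked along subsequences. We therefore assume $\alpha_\varepsilon\to\alpha_0\in[0,1)$ and use the following notation.

* If $\alpha_0>0$, put $\bar z=1$, $K_0=K$ and $\Theta(t)=\Phi(\Phi^{-1}(1-\alpha_0)-t)$.
* If $\alpha_0=0$, put $\bar z=z$, $K_0=0$ and $\Theta(t)=\mathbf 1_{\{t\le1\}}$.

Let $t_0$ maximize $(t+K_0)^{2/\gamma}\Theta(t)$ over $t\ge0$, and let $r=L^{1-\kappa}\varepsilon^\kappa\bar z^{1/\gamma}$. Let $\ell$ be the tangent at $t_0$ to the concave function $\mathsf C^p(t+K_0)^{p/\gamma}$. Then
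$$\lim\frac{b_\varepsilon^2}{r^2}=\mathsf C^2(t_0+K_0)^{2/\gamma}\Theta(t_0)=\sup_{t\ge0}\ \ell(t)_+^{2/p}\,\Theta(t).\tag{3.4}$$
For $\alpha_0=0$ this is immediate, with $t_0=1$. For $\alpha_0>0$, the last function is log-concave and satisfies the same first order condition at $t_0$. If $K_0=0$, then $t_0>0$ and the supremum may be taken over all real $t$.

Given a small $\eta$ and a large $y$, we construct an estimator $\hat f_0$, a test statistic $T$ and a screening statistic $U$. The procedure is
$$A=\{T\le z+\eta\bar z\}\cap\{U\le y\bar z/2\},\qquad
\hat f=\begin{cases}\hat f_0,&U\le2\varepsilon^{-c_0},\\ \bar f,&\text{otherwise.}\end{cases}\tag{3.5}$$
Here $\bar f$ is an estimator, bounded in $L_p$, with maximal risk $(1+o(1))\varphi_\varepsilon^2$. The constant $c_0>0$ is so small that $r\varepsilon^{-c_0}=o(\varphi_\varepsilon)$.

**Setting (S).** Let $W$ be the minimizer in (3.2) for $u=\bar z(t_0+K_0)$. Put
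$$\omega_k=\big(1-\sqrt{a_k/W}\big)_+\quad(k\in I),\qquad w_k=(1-a_k/W)_+\quad(k\notin I),\qquad s_W^2=2\sum_{k\notin I}w_k^2 .$$
Let $\hat f_0$ be the projection onto $\Sigma_0$ of the function with coefficients $\omega_kX_k$, $k\in I$. Let
$$T=U=s_W^{-1}\sum_{k\notin I}w_k(X_k^2/\varepsilon^2-1).$$

**Setting (H).** For $J\ge1$ let $P_J(t)=\sum_{k=2}^{2J}t^k/k!$. If $Y=F+\xi$, where $\xi$ is standard white noise, then
$$\hat P_J(u,Y)=\sum_{k=2}^{2J}\frac{\|u\|_2^k}{k!}\,\mathrm{He}_k\Big(\frac{\langle u,Y\rangle}{\|u\|_2}\Big),\qquad \hat P_J(0,Y)=0,$$
is unbiased for $P_J(\langle u,F\rangle)$. Here $\mathrm{He}_k$ is the monic Hermite polynomial.

*(a) Units.* For $h>0$ put
$$V=h^{-d},\qquad\lambda=Lh^{\beta+d/2}/\varepsilon,\qquad\mathcal B=\bar z\sqrt V/\lambda^2 .$$
Choose $h$ so that $\mathcal B=V$ in the dense zone and $\lambda=1$ in the sparse zone. The function $F=f(h\,\cdot)/(Lh^\beta)$ lives on a torus of volume $V$ and satisfies
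$$[F]\le1,\qquad\|f\|_p=r\,\mathcal B^{-1/p}\|F\|_p .$$
The data become $\lambda F$ plus standard white noise. Replacing their additive part by independent pure noise gives an observation $Y=\lambda F^\perp+\xi$ independent of $\Pi X$.

*(b) Pilot estimator.* In the dense zone, fix $s_-=1$ and $\max(p,2)<s_+<p^*$. In the sparse zone, fix $p^*<s_-<p<s_+$. Estimate the $d$ marginals of $f$ from $\Pi X$ by the usual univariate kernel method, and form the resulting estimate of $\Pi f$. Let $\hat g$ be its nearest point in $L_{s_+}$ in a finite $\varepsilon$-net of $\Sigma_0$. The classical risk bound gives
$$\sup_{f\in\Sigma}E_f\|\hat g-\Pi f\|_{s_+}^2=O(\varepsilon^{4\beta/(2\beta+1)}).\tag{3.6}$$
Let $G$ denote $\hat g$ in the new units.

*(c) Screening.* Let $(\psi_{ik})$ be an orthonormal basis of the torus made of periodized tensor product wavelets. We take them compactly supported and $C^1$, with more than $\beta$ vanishing moments, and include the constant in level $0$. Level $i\ge0$ has frequency $\varrho_i=2^ih$. Put $\bar\varrho_i=\max(\varrho_i,1/\varrho_i)$. For a small fixed $\iota>0$ let
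$$U=c_\varepsilon\sum_{i,k}2^{-id/2}\bar\varrho_i^{-\iota}\,\hat P_{J_0}(\psi_{ik},Y),\qquad 2J_0\ge s_+ .$$
The factor $c_\varepsilon\asymp1$ makes the variance equal to one on $\Sigma_0$.

*(d) Local perturbations.* The parameters $\tau,N,R,M,\vartheta,J,D$ will be fixed in Section 5.3, independently of $\varepsilon$. In the dense zone $\vartheta=0$ and $J=1$. In the sparse zone $D=0$.

Tile the torus by cubes $Q_j$ of side $R$, altering $R$ by $o(1)$ if needed. Shift the grid by $(iR/N)(1,\dots,1)$, with $i$ drawn uniformly from $\{0,\dots,N-1\}$.

Let $0\le\chi\le1$ be smooth, supported in $[\frac1{4N},1-\frac1{4N}]^d$, and equal to one on $[\frac1{2N},1-\frac1{2N}]^d$. Let $\chi_j$ be its rescaled copy on $Q_j$. Let $\phi_\tau$ be a smooth even probability density supported in $[-\tau,\tau]^d$, where $4N\tau<R$. Then $S_jw=\chi_j\,(\phi_\tau*w)$ defines a contraction of $L_2(Q_j)$. With $H$ ranging over functions on the torus, put
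$$\mathcal A_j=\{0\}\cup\Big\{u=S_j(H-G):\ [H]\le1,\ \sup_{Q_j}|H-G|\le M,\ \|u\|_2\ge\vartheta\Big\}.$$
These sets are compact in the supremum norm. They are bounded in $C^{l+2}$, uniformly in $j$, $G$ and $\varepsilon$.

*(e) A convex problem.* The kernel $k(u,v)=P_J(\langle u,v\rangle)+D\langle u,v\rangle$ is positive semidefinite. Write
$$\ell_\eta(t)=A_0+A_1t:=(1+2\eta)^{p+1}\ell(t)+\eta t .$$
For a family $\mu=(\mu_j)$ of probability measures on the sets $\mathcal A_j$, define
$$|\mu|_*^2=\frac V{\mathcal B^2}\sum_j\iint k\,d\mu_j\,d\mu_j,\qquad
\Xi(\mu,c)=\frac1{\mathcal B}\sum_j\int\|u-c_j\|_p^p\,\mu_j(du)-A_1\sqrt{|\mu|_*^2+\eta^2}.$$
In the dense zone, $c_j$ ranges over the functions on $Q_j$ bounded by $M$. In the sparse zone, $c_j=0$.

Let $c^*$ minimize $\max_\mu\Xi(\mu,c)$, and let $\mu^*$ maximize $\Xi(\cdot,c^*)$. Let $\nu_j$ be the restriction to $\{u\ne0\}$ of
$$\sqrt V\,\mathcal B^{-1}(|\mu^*|_*^2+\eta^2)^{-1/2}\mu_j^* .$$
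The estimator $\hat f_0$ is $G+\sum_jc_j^*$, taken back to the original units. The test statistic is
$$T=\sum_j\int\big\{\hat P_J(S_j^*u,Y)+D\lambda\langle S_j^*u,Y\rangle\big\}\,\nu_j(du)+\sigma Z .\tag{3.7}$$
Here $Z$ is an independent standard normal variable. The factor $\sigma$ makes the variance equal to one on $\Sigma_0$, given $G$ and the shift. Since $G$ and the shift take finitely many values, all these choices are measurable.

### 3.3. Results

**Theorem 3.1.** *In setting (S), let $d\ge2$ and assume Condition 1. Then $b_\varepsilon(\mathsf C_S,K_S)$ is sharp $\alpha$-optimal.*

**Corollary 3.1.** *In setting (S), let $d=2$ and fix $\alpha\in(0,1)$. Then*
$$\frac{b_\varepsilon^2}{\varphi_\varepsilon^2(\Sigma_0)}\longrightarrow\max_{t\ge0}\Big(1+\frac t{K_S}\Big)^{2\beta/(2\beta+1)}\Phi(z-t).$$
*The limit equals $1-\alpha$ if and only if*
$$\frac{\Phi'(z)}{\Phi(z)}\ge\sqrt{\frac{v_2(\beta+1)}{2\beta+1}} .$$

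The proof shows that the limit $1-\alpha$ could not be improved even if the risk were maximized over $\Sigma_0$ alone. Above a critical level, about $0.45$ for $\beta=1$, protection against non-additive signals therefore costs nothing. Below it, the cost is a constant factor greater than one.

**Theorem 3.2.** *In setting (H), let $d\ge2$, $\beta>0$, $1\le p<\infty$ and $p\ne p^*$. Assume Condition 1. If $d=2$ and $p<p^*$, assume also that $\alpha_\varepsilon\to0$. Then $0<\mathsf C_H<\infty$, and $b_\varepsilon(\mathsf C_H,0)$ is sharp $\alpha$-optimal.*

When $\alpha_\varepsilon\to0$, both theorems give
$$b_\varepsilon\sim\mathsf C\,L^{1-\kappa}\varepsilon^\kappa\big(2\ln(1/\alpha_\varepsilon)\big)^{1/(2\gamma)} .$$
In the dense zone this has the order (1.1). We have no closed formula for $\mathsf C_H$ at fixed $p$, and we do not settle the two cases excluded from Theorem 3.2.

## 4. Connection with signal detection

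Let $\mathsf C_H^0$ be the best constant in (3.3) among patterns with $g=0$. If $\Sigma_0$ is replaced by $\{0\}$, Theorem 3.2 holds with $\mathsf C^0_H$ in place of $\mathsf C_H$. The proof is the same, with $\Pi=0$ and $\hat g=0$.

Replacing $g$ by $0$ at most doubles $\mathcal L$, so
$$\mathsf C_H^0\le\mathsf C_H\le2^{1-\kappa}\,\mathsf C_H^0 .\tag{4.1}$$
The additive part is estimated with negligible error, so one might expect equality on the left. For $\beta\le1$ and large $p$, it is the right inequality that becomes sharp.

**Theorem 4.1.** *Let $0<\beta\le1$ and put*
$$\theta=\frac\beta{2\beta+d},\qquad E_1=\frac{2\,(2\Gamma(1+1/\beta))^d}{\Gamma(3+d/\beta)} .$$
*Then, as $p\to\infty$,*
$$\mathsf C_H^0\sim\Big(\frac{2\theta p}{eE_1}\Big)^\theta,\qquad\mathsf C_H\sim2^{d/(2\beta+d)}\,\mathsf C_H^0 .$$

For large $p$, testing additivity instead of $f=0$ thus has nearly the same effect as doubling the radius $L$.

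## 5. Proofs

The letters $C,c$ denote positive constants. In the upper bounds they do not depend on $\eta$, $y$ or the parameters of (d). The constants $C',c'$ and the symbols $O(\cdot)$, $o(\cdot)$ may depend on these. All bounds are uniform in $f$, $G$ and the shift.

### 5.1. Three lemmas

We use hypercontractivity [12, Chapters 5 and 6] in the following form. If $Z$ lies in the sum of the Wiener chaoses of order at most $2J$, then
$$\|Z\|_k\le C_{k,J}\|Z\|_2,\qquad P(|Z|>x\|Z\|_2)\le C_Je^{-c_Jx^{1/J}} .$$

**Lemma 5.1.** *Fix $J\ge1$ and $a>0$.*

*(a) Let $T_0$ be a sum of independent centred variables of this type. Suppose that each has standard deviation $O(\varepsilon^a)$ and that $\operatorname{Var}T_0=1$. Then $T_0$ has bounded moments and is asymptotically standard normal. If $x\to\infty$ and $x=\varepsilon^{-o(1)}$, then $P(T_0>x)\le e^{-(1-o(1))x^2/2}$.*

*(b) Let $\nu_j$ be measures of mass $O(\varepsilon^a)$, carried by a fixed ball of $L_2$ and by mutually orthogonal subspaces. Put*
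$$Z(F)=\sum_j\int\hat P_J(u,F+\xi)\,\nu_j(du),\qquad m=EZ(F).$$
*Assume that $m$ and $\operatorname{Var}Z(0)$ are finite. Then $m\ge0$, and for every $k$*
$$\|Z(F)-Z(0)-m\|_k=O\big(\varepsilon^{a/(2J)}(1+m)\big).$$

*Proof.* (a) The first two claims follow from hypercontractivity and Lyapunov's theorem. By the tail bound above, the probability that some summand exceeds $\varepsilon^{a/2}$ is at most $\exp(-\varepsilon^{-c'})$. Apply Bernstein's inequality to the summands truncated from above at $\varepsilon^{a/2}$.

(b) For $t<0$, Taylor's formula gives $1+t+P_J(t)\ge e^t>1+t$. Thus $P_J$ is positive away from zero, and
$$P_J(t)\asymp t^2+t^{2J}.\tag{5.1}$$
Put $t=\langle u,F\rangle$. By the binomial formula for Hermite polynomials, the variable $\hat P_J(u,F+\xi)-\hat P_J(u,\xi)-P_J(t)$ is centred and has $L_2$ norm $O(|t|+|t|^{2J-1})$.

Let $m_j$ be the mean of the $j$th term of $Z(F)$. By (5.1) and Hölder's inequality, the $j$th remainder has $L_2$ norm
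$$O\big(\varepsilon^{a/(2J)}(m_j^{1/2}+m_j^{1-1/(2J)})\big).$$
The remainders are independent. Sum their variances and apply hypercontractivity. ∎

Two consequences will be used. First, since $z^2\sim2\ln(1/\alpha_\varepsilon)$ when $\alpha_0=0$,
$$\lim\ \alpha_\varepsilon^{-1}P(T_0>z+\eta\bar z)<1,\tag{5.2}$$
and the limit depends only on $\eta$ and $\alpha_0$. Second, if $T=T_0+\bar zt+o_P(1+|t|)$, then uniformly in $t$
$$P(T\le z+\eta\bar z)\le\Theta(t-2\eta)+o(1).\tag{5.3}$$

In both settings, Lemma 5.1 applies to $U$. Write $m(f)=E_fU$, which vanishes on $\Sigma_0$. For every $k$ and every $x\ge\max(1,m(f)/2)$, Markov's inequality gives
$$P_f(|U-m(f)|\ge x)\le C_k(x^{-k}+\varepsilon^{ck}).\tag{5.4}$$

**Lemma 5.2.** *Suppose that the following hold for all $\eta\in(0,1)$ and $y\ge4$.*

1. *The estimator $\hat f_0$ is bounded in $L_p$ and independent of $U$. For small $\varepsilon$ it satisfies $E_f\|\hat f_0-f\|_p^2\le Cr^2(1+m(f)/\bar z)^2$.*
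2. *On $\Sigma_0$, the statistic $T$ satisfies (5.2).*
3. *For some $\delta_\eta$ that does not depend on $y$ and tends to zero with $\eta$,*
$$\limsup_{\varepsilon\to0}\ \sup_{m(f)\le y\bar z}b_\varepsilon^{-2}E_f\|\hat f_0-f\|_p^2\,\mathbf 1_{\{T\le z+\eta\bar z\}}\le1+\delta_\eta .$$

*Then part (i) of Definition 2.2 holds.*

*Proof.* By assumption 2 and Lemma 5.1(a), the test (3.5) has level at most $\alpha_\varepsilon$ when $y$ is large and $\varepsilon$ is small.

If $m(f)>y\bar z$, assumption 1 and (5.4) with a large $k$ give $E_f\|\hat f_0-f\|_p^2\mathbf 1_A\le(C/y+o(1))r^2$. So for every $f\in\Sigma$, the event $A$ contributes at most $1+\delta_\eta+C/y+o(1)$ to the risk.

Put $x=\varepsilon^{-c_0}$. Events whose probability is smaller than every power of $\varepsilon$ are negligible, because the estimators are bounded.

If $m(f)\le x$, then $\{U>2x\}$ is negligible by (5.4), and $E_f\|\hat f_0-f\|_p^2=o(\varphi_\varepsilon^2)$. Hence $A^c$ contributes $o(1)$.

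If $m(f)>x$, then $A$ is negligible. On $A^c$, the estimator $\bar f$ contributes at most $1+o(1)$. The estimator $\hat f_0$ contributes $o(1)$, by assumption 1 if $m(f)\le4x$ and by (5.4) otherwise.

Let $y\to\infty$ and then $\eta\to0$. ∎

**Lemma 5.3.** *Let $t_1\ge0$, with $t_1<1$ if $\alpha_0=0$. Let $f_0\in\Sigma_0$ and $d\mathbb Q/dP_{f_0}=\Lambda=\prod_k(1+\zeta_k)$. Suppose that under $P_{f_0}$ the $\zeta_k$ are independent and centred, with*
$$\sum_k E\zeta_k^2=\bar z^2(t_1^2+o(1)),\qquad\sum_k E|\zeta_k|^3\to0 .$$
*Then every RNF in $\Omega(\alpha)$ satisfies $\mathbb Q(A)\ge\Theta(t_1)-o(1)$.*

*Proof.* If $\alpha_0>0$, Lyapunov's theorem shows that $\ln\Lambda$ converges in law to $N(-t_1^2/2,t_1^2)$. The Neyman–Pearson lemma gives the claim.

If $\alpha_0=0$, choose $a\in(0,1)$ with $(1+a)t_1^2<1$. For $x\ge-1$,
$$(1+x)^{1+a}\le1+(1+a)x+\tfrac12a(1+a)x^2+C|x|^3 .$$
Apply this to each factor of $\Lambda$. Hölder's inequality then yields
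$$\mathbb Q(A^c)\le(E\Lambda^{1+a})^{\frac1{1+a}}(2\alpha_\varepsilon)^{\frac a{1+a}}\le\exp\Big\{\frac{az^2}{2(1+a)}\big((1+a)t_1^2-1+o(1)\big)\Big\}\to0 .\qquad∎$$

In the lower bounds we take $t_1=t_0$ if $\alpha_0>0$, and let $t_1\uparrow1$ otherwise. By (3.4), part (ii) follows once we have priors with three properties:

* they give $\Sigma$ a probability tending to one;
* Lemma 5.3 applies to them;
* with probability tending to one, the loss of any estimator is at least $\mathsf C\,r\,(t_1+K_0)^{1/\gamma}$, up to a factor arbitrarily close to one.

### 5.2. Proof of Theorem 3.1 and Corollary 3.1

The number of $k\notin I$ with $a_k\le W$ is asymptotic to $v_dW^q$. The number of such $k\in I$ is asymptotic to $dW^{1/(2\beta)}$. Integrating against these counting functions gives
$$s_W\sim c_SW^{q/2},\qquad2\sum w_k(1-w_k)\sim\tfrac q2s_W^2,$$
$$\sum\omega_k^2\sim\frac{2d\beta^2\,W^{1/(2\beta)}}{(\beta+1)(2\beta+1)},\qquad\sum\omega_k(1-\omega_k)\sim\frac1{2\beta}\sum\omega_k^2 .$$
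In particular, for every $d\ge2$,
$$s_W^{-1}\sum\omega_k^2\to K_S,\qquad s_W^{-1}\sum\omega_k(1-\omega_k)\to\tfrac q2K_S .\tag{5.5}$$

**5.2.1. Upper bound.** We have $(1-\omega_k)^2\le a_k/W$ and $1\le w_k+a_k/W$. With $t=m(f)/\bar z$, it follows that
$$E_f\|\hat f_0-f\|_2^2\le\frac{L^2}W+\varepsilon^2\sum\omega_k^2+\varepsilon^2s_W\,m(f)=(1+o(1))\Big\{\frac{L^2}W+c_S\varepsilon^2W^{q/2}\bar z(t+K_0)\Big\}.$$
By (3.2) and the choice of $W$, the expression in braces is $r^2\ell(t)$.

The estimator $\hat f_0$ is independent of $T=U$. Lemma 5.1, (5.3) and (3.4) now give the three assumptions of Lemma 5.2.

**5.2.2. Lower bound.** Take $L'<L$, and define $W$ as before with $L',t_1$ in place of $L,t_0$. Let the $\theta_k$ be independent centred normal variables with variances
$$\sigma_k^2=\frac{\varepsilon^2\omega_k}{1-\omega_k}\quad(k\in I),\qquad\sigma_k^2=\frac{2\bar zt_1\varepsilon^2w_k}{s_W}\quad(k\notin I).$$
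The asymptotic formulas above give
$$\sum a_k\sigma_k^2\sim\tfrac q2\varepsilon^2Ws_W\bar z(t_1+K_0)\sim L'^2 .$$
Each term is $O(\varepsilon^2W)=o(1)$. By Chebyshev's inequality, $f\in\Sigma$ with probability tending to one.

Condition on the additive part $f_0\in\Sigma_0$. For $k\notin I$ put $x_k=\sigma_k^2/\varepsilon^2$. The likelihood factors satisfy
$$E\zeta_k^2=(1-x_k^2)^{-1/2}-1,\qquad E|\zeta_k|^3=O(x_k^3).$$
Moreover $\frac12\sum x_k^2=\bar z^2t_1^2$ and $\max x_k=O(\varepsilon^c)$. So Lemma 5.3 applies, uniformly in $f_0$.

The posterior is Gaussian with independent coordinates. Their variances are at most $\varepsilon^2$, and their sum is asymptotic to
$$\varepsilon^2\sum\omega_k+\sum_{k\notin I}\sigma_k^2\sim\Big(1+\frac2q\Big)\frac{L'^2}W=\Big(\frac{L'}L\Big)^{2-2\kappa}\mathsf C_S^2\,r^2(t_1+K_0)^{2/\gamma}.$$
A centred Gaussian measure gives the largest mass to the centred ball among balls of a given radius (Anderson's inequality). By Chebyshev's inequality, the squared loss of any estimator is therefore at least $1-o_P(1)$ times this sum. Letting $L'\uparrow L$ proves the theorem.

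For $d=2$, Pinsker's theorem [18] gives
$$\varphi_\varepsilon^2(\Sigma_0)\sim\big((2\beta+1)L^2\big)^{1-\kappa}\Big(\frac{2\beta\varepsilon^2}{\beta+1}\Big)^\kappa=\mathsf C_S^2L^{2-2\kappa}(\varepsilon^2K_S)^\kappa .$$
This yields the limit in the corollary. The function maximized there is log-concave, so its maximum is at zero exactly when $\kappa/K_S\le\Phi'(z)/\Phi(z)$. This is the stated condition. The comment after the corollary is the lower bound above with $t_1=0$. ∎

### 5.3. Proof of Theorem 3.2

**5.3.1. Upper bound.** Given $\eta$ and $y$, we choose first $\tau$ and $N$, then the ratio $\delta=M/R^\beta$, then $R$, then $\vartheta$, and finally $J$ or $D$.

*Step 1: signals that pass the screening.* We claim that if $y\ge1$ and $m(f)\le y\bar z$, then for $s_-\le s\le s_+$
$$\|F^\perp\|_s\le C(y\mathcal B)^{1/s},\qquad\|F^\perp-\phi_\tau*F^\perp\|_s\le C\tau^c(y\mathcal B)^{1/s}.\tag{5.6}$$

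Let $d_{ik}$ be the wavelet coefficients of $F^\perp$, and let $F_i$ be its component at level $i$. Put $n_i^s=\varrho_i^{d(s/2-1)}\sum_k|d_{ik}|^s$. The standard wavelet estimates and $[F^\perp]\le2$ give
$$\|F_i\|_s+\varrho_i^{-1}\|\nabla F_i\|_s\le Cn_i,\qquad|d_{ik}|\le C\varrho_i^{-\beta-d/2}.$$
The bound on $m(f)$ and (5.1) give $\sum_kd_{ik}^2\le Cy\mathcal B\varrho_i^{d/2}\bar\varrho_i^{\,\iota}$. Hence, for $s\ge2$,
$$n_i^s\le Cy\mathcal B\,\varrho_i^{\beta(p^*-s)}\bar\varrho_i^{\,\iota}.\tag{5.7}$$

In the dense zone take $s=s_+$. Use (5.7) when $\varrho_i\le1$, and use $n_i^s\le CV\varrho_i^{-\beta s}$ when $\varrho_i>1$.

In the sparse zone use (5.7) when $\varrho_i>1$. When $\varrho_i\le1$, the inequality $|t|^s\le CP_{J_0}(t)$ and $\lambda=1$ give $n_i^s\le Cy\mathcal B\varrho_i^{d(s-1)/2-\iota}$.

For small $\iota$ we obtain $n_i\le C(y\mathcal B)^{1/s}\bar\varrho_i^{-c}$ in both zones. Since $\|F_i-\phi_\tau*F_i\|_s\le C\min(1,\tau\varrho_i)n_i$, summation over $i$ gives (5.6). Smaller values of $s$ in the dense zone follow from Hölder's inequality, because $\mathcal B=V$.

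Now let $e=G-\Pi F$. By (3.6),
$$E_f\|e\|_s^2=o(\mathcal B^{2/s}),\qquad s_-\le s\le s_+ .\tag{5.8}$$
In the dense zone this amounts to $\varepsilon^{2\beta/(2\beta+1)}=o(r)$, which holds if $d\ge3$ or $\bar z\to\infty$. In the sparse zone it holds because, for $s>p^*$,
$$\frac{2\beta+d/s}{2\beta+d}<\frac{4\beta}{4\beta+d}\le\frac{2\beta}{2\beta+1}.$$

By (5.4), (5.6) and (5.8), the test based on $U$ alone, with a large fixed $y$, has level at most $\alpha_\varepsilon$ and satisfies $\sup_\Sigma E_f\|\hat g-f\|_p^2\mathbf 1_A=O(r^2)$. The lower bound in 5.3.2 holds for each pattern and does not use the finiteness of $\mathsf C_H$. Comparing the two gives $\mathsf C_H<\infty$. Positivity is clear.

*Step 2: gluing.* Let $g=\phi_\tau*G$, and extend the grid periodically to $\mathbb R^d$. We claim that some $\delta\in(0,1)$, depending only on $\eta$ and $N$, has the following property. If $M=\delta R^\beta$ and each cube carries an arbitrary element $u_j$ of its set $\mathcal A_j$, then
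$$\Big[g+\sum_ju_j\Big]\le1+\eta.\tag{5.9}$$

By scaling we may take $R=1$. Write $u_j=\chi_jw$. Then $[g]\le1$, $[g+w]\le1$, $[w]\le2$, and $|w|\le\delta$ on the inner cube that supports $\chi_j$.

Restrict to a line parallel to a coordinate axis. By the Arzelà–Ascoli theorem, $w,w',\dots,w^{(l)}$ are bounded on the inner segment by a quantity $o_\delta(1)$ that tends to zero with $\delta$. Leibniz's formula gives $u_j^{(l)}=\chi_jw^{(l)}+\tilde w$, where $\|\tilde w\|_{C^1}=o_\delta(1)$.

Let $x,x'$ lie in the same cube, and let $\partial$ denote the value at $x$ minus the value at $x'$. If neither point is in the inner cube, only $g$ contributes. Otherwise we may assume that $x'$ is in it. Then
$$\partial(g+u_j)^{(l)}=\chi_j(x)\,\partial(g+w)^{(l)}+(1-\chi_j(x))\,\partial g^{(l)}+w^{(l)}(x')\,\partial\chi_j+\partial\tilde w .$$
In absolute value this is at most $(1+o_\delta(1))|x-x'|^{\beta-l}$.

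Let $x,x'$ lie in different cubes. If $|x-x'|<1/(4N)$, the perturbations vanish near both points. Otherwise they contribute $o_\delta(1)|x-x'|^{\beta-l}$. This proves (5.9).

*Step 3: cutting the signal.* Let $m(f)\le y\bar z$, and put
$$\Delta=F-G=F^\perp-e,\qquad v_j=S_j\Delta,\qquad M_j=\sup_{Q_j}|\Delta| .$$
Call $Q_j$ *large* if $M_j>M$. Put $v_j'=0$ if $Q_j$ is large or $\|v_j\|_2<\vartheta$, and $v_j'=v_j$ otherwise. Then $v_j'\in\mathcal A_j$.

We claim that, for suitable parameters, there is an event $\mathcal G$ determined by $G$ and the shift, with $P_f(\mathcal G^c)\le\eta y^{-2}+o(1)$, on which
$$\|e\|_s=o(\mathcal B^{1/s})\ \ (s_-\le s\le s_+),\qquad\Big\|\Delta-\sum_jv_j'\Big\|_p\le\eta\mathcal B^{1/p},\qquad\frac{2^p}{A_1}\sum_{\text{large}}R^dM_j^p\le\eta\mathcal B .\tag{5.10}$$

The first bound holds with probability $1-o(1)$ by (5.8). When it holds, $\Delta$ also satisfies (5.6) for small $\varepsilon$. We make each of four errors smaller than $\eta\mathcal B^{1/p}/4$ in $L_p$.

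* *Smoothing.* For $\Delta-\phi_\tau*\Delta$, take $\tau$ small and use (5.6).

* *Margins.* At any given point, $\sum_j\chi_j\neq1$ for at most $d$ of the $N$ shifts. So the mean over the shift of $\|(1-\sum_j\chi_j)\,\phi_\tau*\Delta\|_p^p$ is at most $Cy\mathcal B/N$. Take $N$ large and use Markov's inequality.

* *Large cubes.* On a cube $Q$ of side $a$, tensor product interpolation approximates $\Delta$ within $Ca^\beta$ by a polynomial of degree at most $l$ in each variable. Equivalence of norms on these polynomials gives
$$\sup_Q|\Delta|\le C\big(a^{-d/s_+}\|\Delta\|_{L_{s_+}(Q)}+a^\beta\big).$$
In a large cube, apply this to a subcube of side $a=cM^{1/\beta}$ that contains the maximum point. We obtain $\int_{Q_j}|\Delta|^{s_+}\ge cM_j^{s_+}M^{d/\beta}$. Therefore
$$\sum_{\text{large}}\|v_j\|_p^p\le\sum_{\text{large}}R^dM_j^p\le C\delta^{-d/\beta}M^{p-s_+}y\mathcal B .$$
Take $R$, and with it $M$, large. This also gives the third bound in (5.10).

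* *Small cubes, in the sparse zone.* On cubes that are not large, the $v_j$ have uniformly bounded gradients. So $\|v_j\|_2<\vartheta$ forces $\|v_j\|_\infty$ to be small when $\vartheta$ is small. Now use $\sum_j\|v_j\|_{s_-}^{s_-}\le Cy\mathcal B$ and $s_-<p$.

This proves (5.10).

*Step 4: the convex problem.* Consider a pattern on a fundamental cube of the torus, defined as in Definition 3.1 with period $1/h$. A translation and the map $u\mapsto\lambda\sqrt V\,u(\cdot/h)$ carry it to the unit cube. Inequality (3.3) then reads, in both zones,
$$(\mathcal N^p/\mathcal B)^{1/p}\le\mathsf C_H\,\mathcal L^{1-\kappa}\big(\sqrt V\,\mathcal U/\mathcal B\big)^{1/\gamma}.\tag{5.11}$$
We deduce that, for suitable $J$ or $D$ and every $\mu$,
$$\min_c\ \frac1{\mathcal B}\sum_j\int\|u-c_j\|_p^p\,d\mu_j\le\ell_\eta(|\mu|_*).\tag{5.12}$$

In the sparse zone use the pattern $(g,\sum_j\mu_j)$. It has $\mathcal L\le1+\eta$ by (5.9). Choose $J$ so that $|e^t-1-t-P_J(t)|\le\eta t^2/2$ for $|t|\le M^2R^d$. Every power of $\langle u,v\rangle$ is positive semidefinite, so $\sqrt V\mathcal U/\mathcal B\le(1+\eta)|\mu|_*$. Now (5.11) gives (5.12).

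In the dense zone the measures must first be centred. Let $\bar u_j=\int u\,d\mu_j$. These means are bounded in $C^{l+2}$ and have disjoint supports. By interpolation, there is $\vartheta'>0$ such that any sum of them over cubes with $\|\bar u_j\|_2\le\vartheta'$ has seminorm at most $\eta$.

The number of the remaining cubes is at most
$$\min\Big\{\frac V{R^d},\ \frac{V|\mu|_*^2}{D\vartheta'^2}\Big\}\le\frac{V|\mu|_*}{\vartheta'\sqrt{DR^d}} .$$
Taking $c_j=0$ there, they contribute at most $\eta|\mu|_*$ to (5.12) when $D$ is large.

On the cubes with $\|\bar u_j\|_2\le\vartheta'$, draw $u_j\sim\mu_j$ independently. The function $g$ and the law of $\sum(u_j-\bar u_j)$ form a pattern with $\mathcal L\le1+2\eta$. Centring does not increase the Hilbert–Schmidt norm of a second moment operator, so $\sqrt V\mathcal U/\mathcal B\le|\mu|_*$. Now (5.11) and $\mathsf C_H^pt^{p/\gamma}\le\ell(t)$ give (5.12).

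The function $\Xi$ is concave and weakly continuous in $\mu$. It is convex and weakly lower semicontinuous in $c\in L_2$. Both variables range over weakly compact convex sets. Under these conditions the extrema are attained and may be interchanged, by Sion's theorem [20]. Hence (5.12) gives $\Xi(\mu^*,c^*)\le A_0$.

Put $\Psi_j(v)=\sqrt V\int k(u,v)\,\nu_j(du)$. Moving $\mu_j^*$ towards the point mass at $v\in\mathcal A_j$ cannot increase $\Xi(\cdot,c^*)$. Therefore
$$\|v-c_j^*\|_p^p-A_1\Psi_j(v)\le\int\big\{\|u-c_j^*\|_p^p-A_1\Psi_j(u)\big\}\,\mu_j^*(du).\tag{5.13}$$
The right sides add up to at most $\mathcal B\{\Xi(\mu^*,c^*)+A_1\eta\}$. So for all choices $u_j\in\mathcal A_j$,
$$\frac1{\mathcal B}\sum_j\|u_j-c_j^*\|_p^p\le\ell_\eta\Big(\eta+\frac1{\mathcal B}\sum_j\Psi_j(u_j)\Big).\tag{5.14}$$
This inequality will bound the loss by the mean of the test statistic.

Take $u_j=0$ in (5.14), and use $\int\Psi_j\,d\mu_j^*\ge0$ in (5.13). We obtain
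$$\Big\|\sum_jc_j^*\Big\|_p^p\le C\mathcal B,\qquad\Psi_j\ge-\frac{(2M)^pR^d}{A_1}\ \text{ on }\mathcal A_j .\tag{5.15}$$

We also need the following bound on the total mass $|\nu_j|$:
$$|\nu_j|\le C'V^{-1/2}.\tag{5.16}$$
In the dense zone it is immediate. In the sparse zone, (5.13) with $v=0$ gives
$$A_1\sqrt V\iint k\,d\nu_j\,d\nu_j\le M^pR^d|\nu_j| .$$
Partition $\mathcal A_j\setminus\{0\}$ into a bounded number of sets of $L_2$ diameter at most $\vartheta/2$. Within each of them, $\langle u,v\rangle\ge\vartheta^2/2$. Hence
$$\iint k\,d\nu_j\,d\nu_j\ge\frac12\iint\langle u,v\rangle^2d\nu_j\,d\nu_j\ge c'|\nu_j|^2,$$
and (5.16) follows.

*Step 5: the test.* Condition on $G$ and the shift. The terms of (3.7) are then independent. Each $S_j$ is a contraction, and $D\lambda^2\le1$ for small $\varepsilon$. So when $F^\perp=0$, the sum over $j$ has variance at most $\sum_j\iint k\,d\nu_jd\nu_j\le1$. Thus $\sigma$ is well defined.

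By (5.16), Lemma 5.1(a) applies, once $\sigma Z$ is written as a sum of many small normal variables. This gives assumption 2 of Lemma 5.2. Assumption 1 follows from (5.6), (5.8) and (5.15).

Let $m(f)\le y\bar z$. The conditional mean of $T$ is $\bar zt$, where
$$t=\frac1{\mathcal B}\sum_j\Psi_j(S_jF^\perp).$$
In the dense zone, the quadratic part of $T$ has mean $O(\bar z)$ by (5.6) and (5.16), and the linear part produces no remainder. In both zones, Lemma 5.1(b) therefore gives $T=T_0+\bar zt+o_P(1+|t|)$. So (5.3) holds conditionally.

We next show that, on $\mathcal G$,
$$\frac1{\mathcal B}\sum_j\Psi_j(v_j')\le t+\eta+o(1).\tag{5.17}$$
Recall that $S_jF^\perp=v_j+S_je$.

In the dense zone, $\Psi_j$ is convex and $\Psi_j(0)=0$. For a large cube we have $(M/M_j)v_j\in\mathcal A_j$. By (5.15),
$$\Psi_j(v_j)\ge\frac{M_j}M\,\Psi_j\Big(\frac M{M_j}v_j\Big)\ge-\frac{2^pR^dM_j^p}{A_1}.$$
Thus (5.10) gives $\sum\Psi_j(v_j')\le\sum\Psi_j(v_j)+\eta\mathcal B$. By (5.16) and the Cauchy–Schwarz inequality,
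$$\sum_j|\Psi_j(v_j)-\Psi_j(S_jF^\perp)|\le C'\|e\|_2\big(\sqrt V+\|F^\perp\|_2+\|e\|_2\big)=o(\mathcal B).$$

In the sparse zone the $\Psi_j$ are nonnegative. By (5.16), they are uniformly bounded and Lipschitz on bounded subsets of $L_2$. So whenever $v_j'\ne0$,
$$\Psi_j(v_j')\le\Psi_j(S_jF^\perp)+C'\|S_je\|_p .$$
There are $O(\mathcal B)$ such cubes, since each has $\|v_j\|_p\ge c'$. The error terms therefore add up to $O(\mathcal B^{1-1/p}\|e\|_p)=o(\mathcal B)$. This proves (5.17).

Combining (5.10), (5.14) and (5.17), we find that on $\mathcal G$, for small $\varepsilon$,
$$\|\hat f_0-f\|_p\le r\big\{\eta+\ell_\eta(t+3\eta)_+^{1/p}\big\}.$$
In all cases $\|\hat f_0-f\|_p\le\|\hat g-\Pi f\|_p+Cyr$. So the loss is $O(r)$ on $\mathcal G$, and $\mathcal G^c$ contributes at most $(C\eta+o(1))r^2$ to the squared risk. By (5.3),
$$r^{-2}E_f\|\hat f_0-f\|_p^2\mathbf 1_{\{T\le z+\eta\bar z\}}\le\sup_{t\in\mathbb R}\big\{\eta+\ell_\eta(t+3\eta)_+^{1/p}\big\}^2\Theta(t-2\eta)+C\eta+o(1).$$
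As $\eta\to0$, the supremum tends to the value in (3.4). This is assumption 3 of Lemma 5.2, and part (i) follows.

**5.3.2. Lower bound.** Fix $L'<L$ and a pattern with $\mathcal N>0$. Put
$$\mathsf c=\frac{\mathcal N}{\mathcal L^{1-\kappa}\mathcal U^{1/\gamma}}\Big(\frac{L'}L\Big)^{1-\kappa}.$$
We construct priors that force a loss of at least $(1-o_P(1))\,\mathsf c\,r\,t_1^{1/\gamma}$. They have the form
$$f=a\Big\{g(n\,\cdot)+\sum_{k\in\{0,\dots,n-1\}^d}(U_k-EU_k)(n\cdot-k)\Big\},$$
extended periodically, with independent identically distributed $U_k$. We compare them with $f_0=ag(n\,\cdot)\in\Sigma_0$.

After rescaling and removing the known terms, cell $k$ provides the observation $\lambda U_k+\xi_k$, where now $\lambda=an^{-d/2}/\varepsilon$. If $\tilde U,\tilde U'$ are independent copies of $U_k-EU_k$, the likelihood factors satisfy
$$E\zeta_k^2=E\big\{e^{\lambda^2\langle\tilde U,\tilde U'\rangle}-1-\lambda^2\langle\tilde U,\tilde U'\rangle\big\}.\tag{5.18}$$

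*Dense zone.* Take $U_k\sim\mu$ and $a=L'n^{-\beta}/\mathcal L$. Choose $n$ so that $n^{d/2}\lambda^2\mathcal U\sim\bar zt_1$. Then $f\in\Sigma$ for small $\varepsilon$, and $\lambda=O(\varepsilon^c)$.

By (5.18), $E\zeta_k^2\sim\lambda^4\mathcal U^2$. Since $\mu$ is centred, Taylor's formula gives $\|\zeta_k\|_3=O(\lambda^2)$. So Lemma 5.3 applies.

An estimator of $f$ defines estimators $\hat U_k$ such that
$$\|\hat f-f\|_p^p=a^pn^{-d}\sum_k\|\hat U_k-U_k\|_p^p .$$
Truncating them at a uniform bound of $\operatorname{supp}\mu$ does not increase this sum. Given the data, its terms are then bounded and independent. The $k$th has conditional mean at least $\mathcal N^p-C\epsilon_k$, where $\epsilon_k$ is the total variation distance between the posterior of $U_k$ and $\mu$. Since $E\epsilon_k=O(\lambda)$, the inequalities of Markov and Chebyshev give
$$\|\hat f-f\|_p\ge(1-o_P(1))\,a\mathcal N,\qquad a\mathcal N\sim\mathsf c\,r\,t_1^{1/\gamma}.$$

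*Sparse zone.* Take $a=\varepsilon n^{d/2}$, so that $\lambda=1$. Let $n$ be the largest integer with $an^\beta\mathcal L\le L'$, and put $\pi=\bar zt_1n^{-d/2}/\mathcal U$. Let $U_k\sim\pi\mu+(1-\pi|\mu|)\delta_0$, and let $I_k$ indicate that the first component was chosen.

The centring adds $O(\pi)$ to $[f]$, so $f\in\Sigma$ for small $\varepsilon$. By (5.18), $E\zeta_k^2=\pi^2\mathcal U^2+O(\pi^3)$. Also $\|\zeta_k\|_3=O(\pi)$. So Lemma 5.3 applies.

The $U_k$ are bounded. Hence for every $\eta>0$ there is $C'$ such that
$$\|\hat U_k-U_k\|_p^p\ge(1-\eta)\|U_k\|_p^p+\min(\|\hat U_k\|_p^p,1)\,(1-C'I_k).\tag{5.19}$$
Let $\pi_k$ be the posterior probability that $I_k=1$. Then $E\pi_k=O(\pi)$. Moreover, $\pi_k$ is at most $2\pi$ times a $\mu$-mixture of Gaussian likelihood ratios with bounded moments, so $E\pi_k^2=O(\pi^2)$.

Given the data, the sum over $k$ of the last terms in (5.19) has mean at least $-C'^2\sum\pi_k^2$ and variance at most $C'^2\sum\pi_k$. Since $\pi\to0$ and $n^d\pi\to\infty$, this sum is at least $-o_P(n^d\pi)$. By Chebyshev's inequality, $\sum\|U_k\|_p^p=(1+o_P(1))n^d\pi\mathcal N^p$. As $\eta$ is arbitrary,
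$$\|\hat f-f\|_p\ge(1-o_P(1))\,a\pi^{1/p}\mathcal N,\qquad a\pi^{1/p}\mathcal N\sim\mathsf c\,r\,t_1^{1/p}.$$

In both zones, let $L'\uparrow L$ and take the supremum over patterns. This proves part (ii). ∎

### 5.4. Proof of Theorem 4.1

A dilation that preserves $L_2$ norms carries a pattern to a cube of some side $R$ on which $\mathcal L=1$. In the sparse zone, the ratio $\mathcal N/(\mathcal L^{1-\kappa}\mathcal U^{1/p})$ of the original pattern equals $\mathcal N/(R^{d/2}\mathcal U)^{1/p}$ for the dilated one. We work with dilated patterns.

Put $|x|_\beta=\sum_i|x_i|^\beta$. For $\beta\le1$, the condition $[u]\le1$ means $|u(x)-u(x')|\le|x-x'|_\beta$. As in problems with supremum norm loss [17], we use the peaks $\Lambda_t=(t-|\cdot|_\beta)_+$. Their energy is $E_t:=\|\Lambda_t\|_2^2=E_1t^{1/\theta}$. Write $m_p=(2\theta p/(eE_1))^\theta$.

*Upper bound for $\mathsf C_H^0$.* Let $g=0$. If $u\in\operatorname{supp}\mu$ and $|u(x)|\ge t$, then $|\langle u,\Lambda_t(\cdot-x)\rangle|\ge E_t$.

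The kernel $\cosh\langle u,v\rangle-1$ is positive semidefinite, and its integral against $\mu\otimes\mu$ is at most $\mathcal U^2$. Apply the Cauchy–Schwarz inequality for this kernel to $\mu$ and to the image of Lebesgue measure on the cube under $x\mapsto\Lambda_t(\cdot-x)$. Two such peaks overlap only if $|x-x'|_\infty\le2t^{1/\beta}$. Hence
$$(\cosh E_t-1)\int\mathrm{Leb}\{|u|\ge t\}\,\mu(du)\le\mathcal U\,\big\{R^d(4t^{1/\beta})^d(\cosh E_t-1)\big\}^{1/2}.$$
Integration against $pt^{p-1}dt$ gives
$$(\mathsf C_H^0)^p\le\int_0^\infty\frac{p\,t^{p-1}(4t^{1/\beta})^{d/2}}{\sqrt{\cosh E_t-1}}\,dt .$$
Substitute $E=E_t$ and use $(\cosh E-1)^{-1/2}\le C(1+1/E)e^{-E/2}$. Stirling's formula then yields $\mathsf C_H^0\le(1+o(1))m_p$.

*Lower bound for $\mathsf C_H$.* On the cube $[-R/2,R/2]^d$ with $R=2t^{1/\beta}$, take
$$g(x)=\sum_i\operatorname{dist}(x_i,R\mathbb Z)^\beta,\qquad u=(t-2|\cdot|_\beta)_+,\qquad\mu=\delta_u .$$
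Adding $u$ to $g$ in any collection of cubes gives the maximum of $g$ and the corresponding functions $t-|\cdot-Rk|_\beta$. Hence $\mathcal L=1$, although $[u]=2$.

Choose $t$ so that $\|u\|_2^2=2^{-d/\beta}E_t=2\theta p$. Then $\mathcal U\le e^{\theta p}$. As $p\to\infty$, we have $\|u\|_p\sim t$ and $R^{1/p}\to1$. Therefore
$$\mathsf C_H\ge(1-o(1))\,te^{-\theta}=(1-o(1))\,2^{d/(2\beta+d)}m_p .$$
Since $1-\kappa\le d/(2\beta+d)$, these two bounds and (4.1) prove both asymptotic formulas. ∎

## References

[1] *Risk with random normalizing factors in the white Gaussian noise additive model.* Preprint.

[2] F. Abramovich, I. De Feis, T. Sapatinas. Optimal testing for additivity in multiple nonparametric regression. *Ann. Inst. Statist. Math.* 61 (2009).

[3] Y. Baraud. Confidence balls in Gaussian regression. *Ann. Statist.* 32 (2004).

[4] A. D. Bull, R. Nickl. Adaptive confidence sets in $L^2$. *Probab. Theory Related Fields* 156 (2013).

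[5] T. T. Cai, M. G. Low. Adaptive confidence balls. *Ann. Statist.* 34 (2006).

[6] L. Comminges, A. Dalalyan. Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electron. J. Stat.* 7 (2013).

[7] D. L. Donoho, M. G. Low. Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20 (1992).

[8] M. S. Ermakov. Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* 35 (1990).

[9] M. Hoffmann, O. Lepski. Random rates in anisotropic regression. *Ann. Statist.* 30 (2002).

[10] I. A. Ibragimov, R. Z. Khasminskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.

[11] Yu. I. Ingster, I. A. Suslina. Minimax nonparametric hypothesis testing for ellipsoids and Besov bodies. *ESAIM Probab. Stat.* 4 (2000); and *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

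[12] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[13] P. Ji, M. Nussbaum. Sharp minimax adaptation over Sobolev ellipsoids in nonparametric testing. *Electron. J. Stat.* 11 (2017).

[14] I. Kim. High-confidence minimax testing with prescribed errors. arXiv:2606.31593 (2026).

[15] O. V. Lepski. How to improve the accuracy of estimation. *Math. Methods Statist.* 8 (1999).

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).

[17] O. V. Lepski, A. B. Tsybakov. Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* 117 (2000).

[18] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16 (1980).

[19] J. Robins, A. van der Vaart. Adaptive nonparametric confidence sets. *Ann. Statist.* 34 (2006).

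[20] M. Sion. On general minimax theorems. *Pacific J. Math.* 8 (1958).

[21] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10 (1982); and Additive regression and other nonparametric models. *Ann. Statist.* 13 (1985).
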